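# Box-Mengerian Multiports and Total Unimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be a matroid whose ground set is divided into a set $E$ of supply elements and a set $F$ of demands. The *multiport* of $(M,F)$ consists of the circuits with exactly one element in $F$. Packing these circuits is the multiflow problem with a bound on each commodity. Let $A$ be their incidence matrix. We prove that the system $A\mathbf x\ge\mathbf 1$, $\mathbf x\ge\mathbf 0$ is box-totally dual integral (box-TDI) if and only if its polyhedron has a totally unimodular extended formulation with integral right-hand side. The formulation can then be chosen with $O(|E|+|F|)$ rows and columns. We also give an excluded-minor characterization, a decomposition theorem and, for binary $M$, a polynomial-time test. For a single unbounded commodity, Chen, Ding and Zang found box-TDI systems on non-regular matroids. We show that, in a connected binary matroid spanned by $E$, such a commodity cannot coexist with further, bounded commodities if the system is to be box-TDI for all commodity weights.

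*MSC 2020 subject classification.* Primary: 90C27, 05B35. Secondary: 90C10, 90C57.

*Key words.* Box-total dual integrality, multiflow, matroid port, regular matroid, extended formulation.

## 1 Introduction

A rational system of linear inequalities is *totally dual integral* (TDI) if, for each integral objective with a finite optimum, the dual linear program has an integral optimal solution. It is *box-TDI* if it stays TDI when arbitrary rational bounds $\mathbf l\le\mathbf x\le\mathbf u$ are added. For a clutter with incidence matrix $A$, put
$$Q=\{\mathbf x: A\mathbf x\ge\mathbf 1,\ \mathbf x\ge\mathbf 0\}.$$
The clutter is *Mengerian* if this system is TDI, and *box-Mengerian* if it is box-TDI. The latter means that
$$\max\{\boldsymbol\alpha^T\mathbf 1+\boldsymbol\beta^T\mathbf l-\boldsymbol\gamma^T\mathbf u:\ A^T\boldsymbol\alpha+\boldsymbol\beta-\boldsymbol\gamma\le\mathbf w,\ \ \boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma\ge\mathbf 0\}\tag{1.1}$$
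has an integral optimal solution whenever $\mathbf w$ is integral and the maximum is finite. The clutter is *box $\frac1k$-integral* if $Q\cap\{\mathbf l\le\mathbf x\le\mathbf u\}$ has $\frac1k$-integral vertices for all $\frac1k$-integral $\mathbf l$ and $\mathbf u$.

For one commodity these properties are well understood. The *$\ell$-port* of a matroid is the clutter of sets $C-\ell$, where $C$ is a circuit through $\ell$. Let $F_7^+$ be the series extension of the Fano matroid $F_7$. We write $C_3$, $Q_6$ and $Q_7$ for the ports of $U_{2,4}$, of $F_7^*$, and of $F_7^+$ at a series element.

**Theorem 1.1** *A port is Mengerian if and only if it has no $C_3$ or $Q_6$ minor (Seymour [18]). It has no $C_3$, $Q_6$ or $Q_7$ minor if and only if it is box $\frac1k$-integral for all $k\ge1$ (Gerards and Laurent [10]), and if and only if it is box-Mengerian (Chen, Ding and Zang [4]).*

Chen, Ding and Zang point out that most known box-TDI systems come from total unimodularity, whereas theirs need a more delicate argument. We determine the box-TDI systems for any number of bounded commodities. Here total unimodularity explains all of them, once additional variables are allowed.

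A *network* is a pair $(M,F)$, where $M$ is a matroid on the disjoint union $E\cup F$. Elements of $E$ are *supply elements* and elements of $F$ are *demands*. A *route* of $f\in F$ is a circuit $C$ with $C\cap F=\{f\}$. The clutter of all routes is the *multiport* of the network. Since $f$ lies in each of its routes, the capacity $\mathbf w(f)$ bounds the amount of commodity $f$.

A *minor* of a network is obtained by deleting arbitrary elements and contracting supply elements. These operations induce the corresponding clutter operations on the multiport. Networks $(M,F)$ and $(M',F)$ are *equivalent* if $M|(E+f)=M'|(E+f)$ for all $f\in F$. Equivalent networks have the same multiport.

We need the following special networks.

- A *crossed square* has a four-element circuit $E=\{a,b,c,d\}$ and two demands $f,g$, with routes $fab$, $fcd$, $gbc$, $gad$. It is $M(K_4)$ with $F$ a perfect matching.
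- A *tailed triangle* has $E=\{e_0,e_1,e_2,e_3\}$, whose only circuit is $\{e_1,e_2,e_3\}$, and three demands. The routes of $f_i$ are $f_ie_0e_i$ and $f_ie_0e_je_k$, where $\{i,j,k\}=\{1,2,3\}$. If it is binary, its matroid is $F_7$.
- In a *tree network*, $E$ is a basis, so each demand has one route. Its *path matrix* is the $F\times E$ incidence matrix of these routes.
- An *odd wheel* is a tree network whose path matrix is the edge-vertex incidence matrix of an odd cycle of length at least three. If it is binary, it is a wheel with rim $F$.

A *unimodular lift* of $Q$ is a polyhedron $\{\mathbf z:R\mathbf z\ge\mathbf b\}$, with $R$ totally unimodular and $\mathbf b$ integral, of which $Q$ is a coordinate projection. Our main result is the following.

**Theorem 1.2** *Let $(M,F)$ be a network in which every element lies in a route. The following are equivalent.*

(i) *The multiport is box-Mengerian.*

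(ii) *The multiport is box $\frac1k$-integral for all $k\ge1$.*

(iii) *No minor is a one-demand network on $U_{2,4}$, $F_7$ or $F_7^*$, a crossed square, a tailed triangle, or a tree network whose path matrix is not totally unimodular.*

(iv) *The network is equivalent to one on a regular matroid, and no minor is a crossed square or an odd wheel.*

(v) *The polyhedron $Q$ of the multiport has a unimodular lift.*

*When these hold, there is a unimodular lift with $O(|E|+|F|)$ variables and constraints.*

Elements in no route give zero columns of $A$, and deleting them does not affect (i), (ii) or (v). The proof also shows how the networks of Theorem 1.2 are built. They arise from networks in which all commodities can be merged into one, by repeatedly joining three networks around a triangle (Theorem 4.1). This gives an algorithm, in contrast with the co-NP-hardness of recognizing box-Mengerian clutters in general [9].

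**Theorem 1.3** *Given $F$ and a binary matrix representing $M$, one can decide in polynomial time whether the multiport is box-Mengerian and, if so, construct a unimodular lift.*

The analogue of (i)$\Rightarrow$(v) fails for ports: the port of $F_7$ is box-Mengerian and has no unimodular lift (Section 7.2). The next theorem shows that such a commodity must be isolated. For $\ell\in F$ and weights $\boldsymbol\rho\in\mathbb Q_+^F$, consider the system
$$\mathbf x(C-\ell)\ge\boldsymbol\rho(f)\quad(f\in F,\ C\text{ a route of }f),\qquad \mathbf x\in\mathbb Q_+^{(E\cup F)-\ell}.\tag{1.2}$$
Its dual is the weighted multiflow problem in which commodity $\ell$ is unbounded.

**Theorem 1.4** *Let $M$ be a connected binary matroid spanned by $E$, let $|F|\ge2$, and let $\ell\in F$. Then (1.2) is box-TDI for every $\boldsymbol\rho\in\mathbb Q_+^F$ if and only if $M$ is regular and no minor of $(M,F)$ is a crossed square or an odd wheel.*

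The case $|F|=1$ is settled by Theorem 1.1. We do not treat several unbounded commodities. With unit weights that problem contains every clutter, since any clutter can be the path matrix of a tree network.

The closest earlier results on many commodities concern series-parallel graphs. Cornaz [7] proved that their multiports are Mengerian and raised the question for general graphs. Cornaz, Grappe and Lacroix [8] obtained box-TDI systems for multicuts and multiflows in series-parallel graphs; see also [1]. Lange [12] studied the integrality of $Q$ for graphs, and Seymour [20] studied the cut condition in matroids. Single-commodity representations of multicommodity networks were investigated by Soun and Truemper [23]. General criteria for box-total dual integrality are given in [3, 5].

Section 2 shows that the listed minors must be excluded. Sections 3 and 4 prove the decomposition theorem. Section 5 describes the feasible multiflows of a decomposable network by a totally unimodular system. Theorems 1.2 and 1.3 are proved in Section 6. Section 7 contains applications and the proof of Theorem 1.4.

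We follow Oxley [15] for matroids and Schrijver [16] for polyhedra, and abbreviate "totally unimodular" to TU. We write $\mathbf x(S)=\sum_{e\in S}\mathbf x(e)$, and $\langle S\rangle$ for a span over $GF(2)$.

## 2 Necessity

**Proof of (ii)$\Rightarrow$(iii) in Theorem 1.2.** Deleting or contracting an element of a clutter amounts to fixing its variable at $1$ or $0$. So (ii) passes to minors, and it suffices to show that each listed network violates it.

Contracting the demand in the multiport of a one-demand network on $U_{2,4}$ or $F_7^*$ gives $C_3$ or $Q_6$. The multiport of the one-demand network on $F_7$ is $Q_7$, and that of a crossed square is $Q_6$. Theorem 1.1 covers these cases.

For a tailed triangle, fix $\mathbf x(f_1)=\mathbf x(f_2)=\mathbf x(e_3)=\frac12$. Require equality on the three routes $f_ie_0e_i$ and on $f_3e_0e_1e_2$. The unique solution has $\mathbf x(e_0)=\mathbf x(e_1)=\mathbf x(e_2)=\mathbf x(f_3)=\frac14$, and it gives the other two routes weight $\frac32$. Thus (ii) fails for $k=2$.

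Finally, consider a tree network whose path matrix $P$ is not TU. After passing to a minor, $P$ is square and $|\det P|\ge2$. So there is a non-integral $\mathbf y$ with $P\mathbf y$ integral. By adding an integral vector, we may assume $\mathbf y>\mathbf 0$. Choose an integer $k$ with $P\mathbf y\le k\mathbf 1$, and fix $\mathbf x|_F=\mathbf 1-\frac1kP\mathbf y$. Then $\mathbf x|_E=\frac1k\mathbf y$ gives a vertex that is not $\frac1k$-integral. ∎

## 3 Matroid decomposition

### 3.1 Binary networks

We use three known results on minors through prescribed elements. The binary matroid $S_8$ consists of a basis $a_1,\dots,a_4$, its sum $t$, and the vectors $t+a_i$ for $i=1,2,3$.

**Theorem 3.1** (a) (Bixby [2]) *Each element of a connected non-binary matroid lies in a $U_{2,4}$-minor.*

(b) (Seymour [17]) *Each element of a connected non-regular binary matroid lies in an $F_7$- or $F_7^*$-minor.*

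(c) (Seymour [21]) *Any two elements of a 3-connected non-regular binary matroid lie in a common $F_7$-, $F_7^*$- or $S_8$-minor.*

Suppose that every element lies in a route and that no minor is a one-demand network on $U_{2,4}$. By (a), the component of $M|(E+f)$ containing $f$ is binary. Every component of $M|E$ lies in one of these components, so $M|E$ and all the matroids $M|(E+f)$ are binary. Fix a binary representation of $M|E$ and extend it to each $f$ separately. This gives an equivalent network on a binary matroid.

Accordingly, a *binary network* consists of families $E$ and $F$ of vectors in a $GF(2)$-space $V=\langle E\rangle$. Its *rank* is $\dim V$. Contracting $K\subseteq E$ means passing to $V/\langle K\rangle$. An *$f$-path* is an independent subset of $E$ with sum $f$, that is, a route of $f$ with $f$ removed.

The *blocks* are the components of $M|E$ other than loops. The space $V$ is the direct sum of their spans. Let $v^B$ be the projection of $v$ on the span of a block $B$. We say that $v$ *meets* $B$ if $v^B\ne0$. We write $B+f$ for the matroid formed by $B$ and $f^B$, and define $B+f+g$ likewise. These are minors of the network, obtained by contracting the other blocks and deleting the other elements.

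A *cut* is a nonzero linear functional on $V$ whose kernel is spanned by supply elements. Its support in $E$ is a cocircuit of one block, and every such cocircuit arises in this way. A cut *separates* the vectors on which it equals $1$.

**Lemma 3.1** *If two vectors meet a block $B$, then some cut of $B$ separates both.*

**Proof.** Add their projections to $B$ as two new elements. The resulting matroid is connected, so some cocircuit contains both new elements. The complementary hyperplane consists of elements of $B$. ∎

### 3.2 Triangles and splits

A *triangle* of a binary network is a linear map $\pi:V\to GF(2)^2$ with two properties: its kernel is spanned by supply elements, and each nonzero vector of $GF(2)^2$ is the image of a supply element and of a demand. A cut of a block $B$ is *full* if it separates every demand that meets $B$.

**Lemma 3.2** *Either the network has a triangle, or every block has a full cut.*

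**Proof.** By contracting the other blocks, we may assume that $E$ is one block. Let $\varphi$ be a cut, and let $g$ be a nonzero demand with $\varphi(g)=0$. We find a triangle or a cut that separates more demands.

Put $H=E\cap\ker\varphi$, and let $H_1$ be a block of $H$ that $g$ meets. There are $e,e'\in E-H$ such that $e+e'$ meets $H_1$. Indeed, otherwise $E-H_1$ is spanned by $H-H_1$ and one element of $E-H$, which makes $H_1$ a separator of $E$.

By Lemma 3.1, some cut $\psi$ of $H$ separates $g$ and $e+e'$. The kernel of $\psi$ is spanned by supply elements and has codimension two in $V$. The nonzero vectors of the quotient are the images of $e$, $e'$ and $e+e'$. The last one is the image of $g$ and of every supply element separated by $\psi$.

Each demand separated by $\varphi$ has the same image as $e$ or as $e'$. If both images occur, we have a triangle. If, say, that of $e'$ does not occur, then the cut vanishing on $\ker\psi$ and $e'$ separates all these demands and also $g$. ∎

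A *split* is a partition of $E\cup F$ into *sides* $S_1,S_2,S_3$ with the following properties, where $V_i=\langle E\cap S_i\rangle$.

1. $F\cap S_i\subseteq V_i$.
2. Exactly one nonzero triple $(p_1,p_2,p_3)\in V_1\times V_2\times V_3$ has sum zero, and every $p_i$ is nonzero.

The $i$th *part* is the network on $S_i$ together with a new supply element $s_i$ and a new demand $t_i$, both copies of $p_i$. If the network has rank $r$, the ranks $r_i\ge1$ of the parts satisfy
$$r_1+r_2+r_3=r+1.\tag{3.1}$$

**Lemma 3.3** *Suppose that a binary network has a triangle, and that no minor is a crossed square, a tailed triangle or an odd wheel. Then it has a split whose parts are minors of the network.*

**Proof.** Let $\pi$ be a triangle. Let $K$ and $F_0$ be the sets of supply elements and demands in $\ker\pi$. For $i=1,2,3$, let $E_i$ and $F_i$ be the sets of those mapped to the $i$th nonzero vector.

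Call the blocks of $K$ *pieces*. A piece has *color* $i$ if it is met by $f+e$ for some $f\in F_i$ and $e\in E_i$. Two pieces are *adjacent* if some demand in $F_0$ meets both.

*Claim. There is no sequence $K^0,\dots,K^m$ of consecutively adjacent pieces, with $m\ge0$, in which $K^0$ has one color and $K^m$ has another.*

Take a shortest such sequence. Say that $g_0=f_1+e_1$ meets $K^0$ and $g_{m+1}=f_2+e_2$ meets $K^m$, where $f_i\in F_i$ and $e_i\in E_i$. Choose any $f_3\in F_3$ and $e_3\in E_3$. For $1\le j\le m$, choose $g_j\in F_0$ meeting $K^{j-1}$ and $K^j$.

For $0\le j\le m$, Lemma 3.1 gives a cut of $K^j$ separating $g_j$ and $g_{j+1}$. Choose an element $o_j$ in its support, and contract the elements of $K^j$ in its kernel. Contract all other pieces as well. Retain only the supply elements $e_i$ and $o_j$, and the demands $f_1,f_2,f_3,g_1,\dots,g_m$. The retained supply elements contain exactly one circuit $Z$, and $e_1,e_2,e_3\in Z$.

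Suppose that $m=0$. Then $f_1=e_1+o_0$ and $f_2=e_2+o_0$. If $o_0\in Z$, these two demands give a crossed square. If $o_0\notin Z$ and $f_3=e_3+o_0$, we have a tailed triangle. If $o_0\notin Z$ and $f_3=e_3$, deleting $e_3$ leaves an odd wheel.

So $m\ge1$. By minimality, $K^0$ has only color $1$, $K^m$ has only color $2$, and the pieces between them have no color. Also, for $1\le j\le m$, the demand $g_j$ meets no piece of the sequence other than $K^{j-1}$ and $K^j$. Rename $e_1,o_0,\dots,o_m,e_2$ as $a_0,\dots,a_{m+2}$. The retained demands are then $f_3=e_3$ and the sums $a_{j-1}+a_j$.

If $Z$ contains every $a_j$, contracting $a_3,\dots,a_{m+2}$ yields a crossed square on $a_0,a_1,a_2,e_3$. Otherwise there are $a_i,a_j\in Z$ with $j-i\ge2$ and no member of $Z$ between them. Contract all $a_h$ with $h<i$ or $h>j$, so that $e_3=a_i+a_j$. By deleting $e_3$ we obtain a wheel with $j-i+1$ spokes. By contracting $e_3$ and deleting $a_j$ we obtain a wheel with $j-i$ spokes. One of these numbers is odd and at least three. This proves the claim.

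By the claim, $K$ can be partitioned into $K_1,K_2,K_3$ so that each piece lies in one class, adjacent pieces lie in the same class, and pieces of color $i$ lie in $K_i$. Let $S_i$ contain $E_i\cup K_i\cup F_i$. Put each demand of $F_0$ into a side $S_i$ such that $\langle K_i\rangle$ contains it.

For any choice of $e_i\in E_i$, we have $V_i=\langle K_i\rangle\oplus\langle e_i\rangle\supseteq F_i$. So the sum map $V_1\times V_2\times V_3\to V$ has a one-dimensional kernel. Write $e_1+e_2+e_3=\sigma_1+\sigma_2+\sigma_3$ with $\sigma_i\in\langle K_i\rangle$. The nonzero vectors $p_i=e_i+\sigma_i$ have sum zero, so we have a split.

Finally, let $\{i,j,k\}=\{1,2,3\}$ and contract $K_j\cup K_k\cup E_k$. The span of this set meets $V_i$ only in $0$, because $p_j\notin\langle K_j\rangle$. The members of $E_j$ and $F_j$ become copies of $p_i$. Hence the $i$th part is a minor. ∎

### 3.3 Two demands in one block

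Two elements of $M(K_4)$ are *opposite* if no three-element circuit contains both. An $M(K_4)$-minor of $B+f+g$ in which $f$ and $g$ are opposite is a crossed square. Pairs with no such minor were studied by Seymour [22]. The next lemma and Lemma 4.1 are in the spirit of that work.

**Lemma 3.4** *Suppose that no minor is a crossed square, and let $f,g$ be distinct demands meeting a block $B$. If $B+f+g$ is not regular, then neither $B+f$ nor $B+g$ is regular.*

**Proof.** Let $N$ be a connected non-regular binary matroid with two elements $f,g$ that are not opposite in any $M(K_4)$-minor. We show by induction that there are a set $X\subseteq E(N)-\{f,g\}$ and a nonzero vector $p$ such that
$$\langle X\rangle\cap\langle E(N)-X\rangle=\{0,p\}\quad\text{and}\quad X\cup\{p\}\text{ is not regular.}\tag{3.2}$$

Any two elements of $F_7$ become opposite when the third point of their line is deleted. By duality, any two elements of $F_7^*$ are opposite in an $M(K_4)$-minor. The same holds for $S_8$. Indeed, $S_8\backslash t\cong F_7^*$ and $S_8/a_4\cong F_7$, while $t$ and $a_4$ are opposite in $S_8/a_1\backslash(t+a_1)$.

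By Theorem 3.1(c), $N$ is therefore not 3-connected. It is a 2-sum of smaller connected matroids $N_1,N_2$ along an element $q$, and we may assume that $N_1$ is not regular. Moreover, $N_1$ is a minor of $N$ in which any prescribed element of $N_2\backslash q$ plays the role of $q$.

If $f$ and $g$ lie in $N_2$, take $X=E(N_1)-q$ and $p=q$. If only $g$, say, lies in $N_2$, apply induction to $N_1,f,q$. If both lie in $N_1$, apply induction to $N_1,f,g$; if the resulting set contains $q$, replace $q$ by $E(N_2)-q$. In each case (3.2) holds.

Now take $N=B+f+g$. Since $B+f$ is connected, the spans of $X$ and of its complement in $B+f$ share a nonzero vector, which must be $p$. Thus $X\cup\{p\}$ is isomorphic to a minor of $B+f$. The same argument applies to $B+g$. ∎

## 4 Regular matroids

For a TU representation of a regular matroid, the *signed circuits* and *signed cocircuits* are the nonzero $0,\pm1$ vectors of minimal support in the kernel and in the row space. We use Camion's theorem on signings in two forms (see [6, 15]):

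- A TU signing of a 0-1 matrix is unique up to multiplying rows and columns by $-1$.
- If a 0-1 matrix has a TU signing, and no submatrix is the incidence matrix of an odd cycle, then the matrix itself is TU.

**Lemma 4.1** *Let $\xi$ be a signed circuit and $\eta$ a signed cocircuit of a regular matroid. If $\xi(f)\eta(f)=\xi(g)\eta(g)\ne0$ for distinct elements $f,g$, then $f$ and $g$ are opposite in an $M(K_4)$-minor.*

**Proof.** Pass to a minimal minor containing $f,g$ in which such $\xi,\eta$ exist. An element in the support of $\xi$ alone could be contracted, and one in the support of $\eta$ alone could be deleted. So both have the same support $Z$. An element not spanned by $Z$ could be contracted, so $Z$ is spanning.

Put $k=|Z|$. Orthogonality gives $k\ge4$. The matroid has rank $k-1$, and the complement $H$ of $Z$ is a hyperplane, of rank $k-2$.

Each non-loop $h\in H$ divides $Z$ into two sets $S$ and $Z-S$, each of which forms a circuit with $h$. Both sets have even size, as $Z$ is a cocircuit. Suitable signings of these two circuits add up to $\xi$. If $S$ contained both $f$ and $g$, we could therefore replace $\xi$ by the signed circuit on $S+h$ and contract $h$, contrary to minimality. So $h$ determines an even set $S_h\subset Z$ containing $f$ but not $g$.

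There are at least $k-2$ distinct sets $S_h$, while a chain of such sets has at most $(k-2)/2$ members. Hence there are $h,h'\in H$ and elements $a\in S_h-S_{h'}$ and $b\in S_{h'}-S_h$. Contract $Z-\{f,g,a,b\}$. Over $GF(2)$, the set $\{f,a,g,b\}$ is now a circuit, $h=f+a$ and $h'=f+b$. These six elements form the required minor. ∎

Call a binary network *coherent* if it is represented, modulo two, by a TU matrix $[U\ D]$ with the following properties. The columns of $U$ and $D$ are indexed by $E$ and $F$, the matrix $U$ contains an identity matrix with all its rows, and
$$\mathbf y^TD\ge\mathbf 0\ \text{ or }\ \mathbf y^TD\le\mathbf 0\quad\text{whenever }\mathbf y^TU\text{ is a signed cocircuit.}\tag{4.1}$$
Thus the demands separated by a cut all cross it in the same direction.

Cramer's rule gives a useful observation. If $U$ is TU and contains such an identity matrix, and $\mathbf h$ is integral, then
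$$[U\ \mathbf h]\text{ is TU}\iff|\mathbf y^T\mathbf h|\le1\text{ for all signed cocircuits }\mathbf y^TU.\tag{4.2}$$

**Lemma 4.2** *If a binary network satisfies (iii) of Theorem 1.2 and every block has a full cut, then the network is coherent.*

**Proof.** For each block $B$ we construct a matrix $[U_B\ D^B]$.

Suppose first that every block is met by a demand. If $f$ meets $B$, then $B+f$ is regular by Theorem 3.1(b). In particular $B$ has a TU representation $U_B$ in standard form. As $B$ is connected, Camion's theorem shows that $f^B$ has a signing $D^B_f$, unique up to sign, for which $[U_B\ D^B_f]$ is TU.

Fix a signed cocircuit $\mathbf y_0^TU_B$ corresponding to a full cut. Choose the signs so that $\mathbf y_0^TD_f^B=1$ for all $f$ meeting $B$. Put $D_f^B=\mathbf 0$ for the other demands.

Let $f,g$ be distinct demands meeting $B$. By Lemma 3.4, $B+f+g$ is regular. By uniqueness of signings, $[U_B\ D^B_f\ D^B_g]$ is TU. Suppose that a signed cocircuit $\mathbf y^TU_B$ has $\mathbf y^TD_f^B=1$ and $\mathbf y^TD_g^B=-1$. Both $\mathbf y$ and $\mathbf y_0$ define signed cocircuits of $B+f+g$. Some signed circuit $\xi$ meets the first of these in exactly $\{f,g\}$, and orthogonality gives $\xi(f)=\xi(g)$. Lemma 4.1, applied to $\xi$ and the second cocircuit, yields a crossed square. This is a contradiction.

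Let $U$ be the block diagonal matrix formed by the $U_B$, and obtain $D$ by stacking the $D^B$. We have proved (4.1). It remains to show that $[U\ D]$ is TU.

Let $T\subseteq E$ be a basis, and let $U_T$ be the corresponding submatrix. Each row of $U_T^{-1}U$ is a signed cocircuit. By (4.1) and (4.2), each row of $U_T^{-1}D$ is a 0-1 vector up to sign. Up to these signs, $U_T^{-1}D$ is thus the transposed path matrix of the tree network on $T\cup F$. It is TU by (iii).

Now consider any nonsingular square submatrix of $[U\ D]$ using all rows. Extend its supply columns to a basis $T\subseteq E$. Its determinant is, up to sign, a subdeterminant of $U_T^{-1}D$, and so equals $\pm1$. Since $U$ contains an identity matrix, $[U\ D]$ is TU. ∎

The proof used that every block is met by a demand. **From now on this is part of the hypothesis of Lemma 4.2 and of Theorem 4.1 below.** It holds whenever every element lies in a route, as in Theorem 1.2.

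The hypothesis passes to the parts of a split. Indeed, the block of the $i$th part containing $s_i$ is met by $t_i$. Any other block of that part is a block of the original network, and is met only by demands of $S_i$.

Call a binary network *decomposable* if it is coherent, or if it has a split whose three parts are decomposable.

**Theorem 4.1** *A binary network that satisfies (iii) of Theorem 1.2, and in which every block is met by a demand, is decomposable. The matroid of a decomposable network is regular.*

**Proof.** By (3.1), each part of a split has smaller rank than the network. The first assertion follows by induction from Lemmas 3.2, 3.3 and 4.2.

A coherent network is regular by definition. The matroid of a network with a split is obtained from the circuit $\{p_1,p_2,p_3\}$ by parallel connections with the three parts, followed by deletions. These operations preserve regularity. ∎

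## 5 Flows

### 5.1 Integral routing

Let $\mathbf c\in\mathbb Q_+^E$ and $\mathbf d\in\mathbb Q_+^F$. A *routing* of $(\mathbf c,\mathbf d)$ gives nonnegative weights to the routes, so that those of $f$ have total weight $\mathbf d(f)$ and those through $e\in E$ have total weight at most $\mathbf c(e)$. Let $\Phi$ be the cone of pairs that have a routing.

For a linear functional $\varphi$ on $V$, let $\mathbf c(\varphi)$ and $\mathbf d(\varphi)$ be the sums of $\mathbf c$ and $\mathbf d$ over the elements on which $\varphi=1$. Every pair in $\Phi$ satisfies the *cut condition*
$$\mathbf c(\varphi)\ge\mathbf d(\varphi)\quad\text{for all }\varphi.$$
It suffices to check this for cuts, since every functional is a sum of cuts with disjoint supports in $E$.

In a coherent network, (4.1) gives $\mathbf d(\varphi)=|\mathbf y^TD\mathbf d|$, where $\mathbf y^TU$ is a signed cocircuit of the cut $\varphi$. By the circulation theorem for regular matroids [13], a system $U\mathbf z=\mathbf b$, $|\mathbf z|\le\mathbf c$ is solvable if and only if $|\mathbf y^T\mathbf b|\le\mathbf c(\varphi)$ for all such $\mathbf y$ and $\varphi$. So the cut condition is equivalent to the solvability of
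$$U\mathbf z=D\mathbf d,\qquad-\mathbf c\le\mathbf z\le\mathbf c.\tag{5.1}$$

Next consider a network with a split. For a functional $\varphi$ on $V_i$, compute $\mathbf c(\varphi)$ and $\mathbf d(\varphi)$ within $S_i$, and put
$$m_i=\min\{\mathbf c(\varphi)-\mathbf d(\varphi):\varphi(p_i)=1\}.$$
The functionals on $V$ correspond to the triples $(\varphi_1,\varphi_2,\varphi_3)$ with $\sum_i\varphi_i(p_i)=0$. So the cut condition amounts to the following two conditions:
$$\mathbf c(\varphi)\ge\mathbf d(\varphi)\quad\text{for all }i\text{ and all }\varphi\text{ on }V_i\text{ with }\varphi(p_i)=0,\tag{5.2}$$
$$m_i+m_j\ge0\quad\text{for }i\ne j.\tag{5.3}$$
In the $i$th part, the cut condition consists of (5.2) for that $i$, together with
$$\mathbf d(t_i)-\mathbf c(s_i)\le m_i.\tag{5.4}$$

In the next proof, the use of leftover capacity follows an idea of Nagamochi and Ibaraki [14]. Splicing flows across 2-separations is a standard device; compare [4, 20].

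**Lemma 5.1** *In a decomposable network, every integral pair $(\mathbf c,\mathbf d)$ satisfying the cut condition has an integral routing. Consequently, $\Phi$ is the set of nonnegative pairs satisfying the cut condition.*

**Proof.** First let the network be coherent, and take a counterexample with $\mathbf c(E)+\mathbf d(F)$ minimum. Every $e$ with $\mathbf c(e)>0$ is separated by a cut $\varphi$ with $\mathbf c(\varphi)=\mathbf d(\varphi)$, since otherwise we could decrease $\mathbf c(e)$.

As $U$ is TU, (5.1) has an integral solution $\mathbf z$. For each cut as above, $|\mathbf y^TU\mathbf z|=\mathbf d(\varphi)=\mathbf c(\varphi)$. Hence $|\mathbf z(e)|=\mathbf c(e)$ for all $e$. Reducing (5.1) modulo two gives
$$\sum_{e\in E}\mathbf c(e)\,e=\sum_{f\in F}\mathbf d(f)\,f\quad\text{in }V.$$
Choose $f$ with $\mathbf d(f)>0$ and decrease $\mathbf d(f)$ by one. By minimality, the new pair has an integral routing. By the displayed equation, its unused capacities $\mathbf r$ satisfy $\sum_e\mathbf r(e)e=f$. The support of $\mathbf r$ thus contains an $f$-path, which completes a routing of $(\mathbf c,\mathbf d)$. This is a contradiction.

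Now suppose that the network has a split with decomposable parts, and use induction. If all $m_i\ge0$, route each part with value zero on $s_i$ and $t_i$.

Otherwise, by (5.3), we may assume that $m_3=-k<0$ and $m_1,m_2\ge k$. Put $\mathbf d(t_1)=\mathbf d(t_2)=\mathbf c(s_3)=k$, and give the other three new elements value zero. By (5.4), each part has an integral routing. Replace each use of $s_3$ by the union of a $t_1$-path and a $t_2$-path from these routings, using each routed unit at most once. Every resulting set sums to its demand, so it contains a path for that demand.

The last assertion of the lemma follows by scaling. ∎

### 5.2 A totally unimodular description

Call a cone a *TU cone* if it is a coordinate projection of $\{\mathbf z:R\mathbf z\ge\mathbf 0\}$ for some TU matrix $R$. Equations and sign constraints may be used in such a description. We rely on a standard composition rule [16, Section 19.4]:

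$(*)$ *The union of two TU systems that share at most one variable is a TU system.*

Two small cones will be needed. The first is $\{(z,c):|z|\le c\}$. It is the projection of
$$a+a'-c=0,\qquad c-b-b'=0,\qquad z-a+b=0,\qquad a,a',b,b'\ge0.\tag{5.5}$$
This is the usual directed gadget for an undirected edge. Each column of the three equations has at most one $1$ and at most one $-1$, so the system is TU.

The second is $Y=\{\boldsymbol\mu\in\mathbb Q^3:\mu_i+\mu_j\ge0\text{ for }i\ne j\}$. Although its defining matrix is not TU, it is the projection of
$$\mu_i=a_i-b_i\quad(i=1,2,3),\qquad a_i-b_j\ge0\quad(i\ne j).\tag{5.6}$$
Indeed, (5.6) gives $\mu_i+\mu_j=(a_i-b_j)+(a_j-b_i)\ge0$. Conversely, take $a_i=-b_i=\mu_i/2$. The matrix of (5.6) is an arc-vertex incidence matrix with unit columns added, so it is TU.

**Lemma 5.2** *For a decomposable network, $\Phi$ is a TU cone, with a description having $O(|E|+|F|)$ variables and constraints.*

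**Proof.** A *link* is a pair $(s,t)\in E\times F$ of equal nonzero vectors. For a set $\Lambda$ of disjoint links, let $\Phi_\Lambda$ be the image of $\Phi$ obtained by replacing the two coordinates of each link by the single coordinate $\mu=\mathbf d(t)-\mathbf c(s)$. We show by induction that every $\Phi_\Lambda$ is a TU cone.

Suppose that the network is coherent. By Lemma 5.1, $\Phi$ is described by (5.1) and $\mathbf d\ge\mathbf 0$. For a link $(s,t)$, the columns $U_s$ and $D_t$ agree up to sign. Their terms in (5.1) can therefore be combined into one term $qD_t$ on the right, where $q$ ranges over $[\mu,\mu+2\mathbf c(s)]$. For fixed $\mu$, the value $\mathbf c(s)$ may be arbitrarily large. So the only restriction on $q$ is $q\ge\mu$.

The resulting equations have a TU matrix. Attach the inequality $q-\mu\ge0$ for each link, and a copy of (5.5) for each supply element in no link. By $(*)$, this is a TU description of $\Phi_\Lambda$. It has linearly many variables and constraints.

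Suppose next that the network has a split with decomposable parts. Since $V_i\cap V_j=\{0\}$ for $i\ne j$, each link lies in one side. Apply induction to the $i$th part, with the links in $S_i$ and the new link $(s_i,t_i)$. Call the coordinate of the new link $\mu_i$.

By Lemma 5.1 and (5.2)–(5.4), we obtain $\Phi_\Lambda$ by imposing $(\mu_1,\mu_2,\mu_3)\in Y$ on these three cones and projecting out the $\mu_i$. Attach the three systems to (5.6) one at a time. By $(*)$, the result is TU.

By (3.1), each split lowers the sum of $(\text{rank}-1)$ over all current networks by one. So there are at most $|E|$ splits. Each adds six elements and one copy of (5.6), which gives the size bound. ∎

## 6 Proving the main result

The next lemma passes from a TU flow description to box-total dual integrality, as was done for regular ports in [4, Lemma 4.3].

**Lemma 6.1** *For a decomposable network, the multiport is box-Mengerian, and (1.2) is box-TDI for all $\ell$ and $\boldsymbol\rho$. Moreover, $Q$ has a unimodular lift with $O(|E|+|F|)$ variables and constraints.*

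**Proof.** Problem (1.1) is equivalent to the case $\boldsymbol\rho=\mathbf 1$ of
$$\max\{\boldsymbol\rho^T\mathbf d+\boldsymbol\beta^T\mathbf l-\boldsymbol\gamma^T\mathbf u:\ (\mathbf c,\mathbf d)\in\Phi,\ \ (\mathbf c,\mathbf d)+\boldsymbol\beta-\boldsymbol\gamma\le\mathbf w,\ \ \boldsymbol\beta,\boldsymbol\gamma\ge\mathbf 0\}.$$
Describe $\Phi$ by a TU system $R(\mathbf c,\mathbf d,\mathbf v)\ge\mathbf 0$, using Lemma 5.2. Each additional inequality shares one variable with this system, so the whole constraint matrix is TU by $(*)$.

If $\mathbf w$ is integral and the maximum is finite, there is therefore an integral optimal solution. Lemma 5.1 turns its pair $(\mathbf c,\mathbf d)$ into an integral routing $\boldsymbol\alpha$. Then $(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma)$ is an integral optimal solution of (1.1). For (1.2), use the given $\boldsymbol\rho$, and omit $\boldsymbol\beta(\ell)$, $\boldsymbol\gamma(\ell)$ and the inequality indexed by $\ell$.

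A vector $\mathbf x\ge\mathbf 0$ lies in $Q$ if and only if
$$(\mathbf x|_E)^T\mathbf c+(\mathbf x|_F-\mathbf 1)^T\mathbf d\ge0\quad\text{for all }(\mathbf c,\mathbf d)\in\Phi.$$
By Farkas' lemma, $Q$ is thus the projection of
$$\{(\mathbf x,\boldsymbol\lambda)\ge\mathbf 0:\ R^T\boldsymbol\lambda=(\mathbf x|_E,\ \mathbf x|_F-\mathbf 1,\ \mathbf 0)\}.$$
This is a unimodular lift of the stated size. ∎

**Proof of Theorem 1.2.** The implication (i)$\Rightarrow$(ii) is [4, Lemma 7.1], and (ii)$\Rightarrow$(iii) was proved in Section 2.

Assume (iii). By Section 3.1, the network is equivalent to a binary network. This network also satisfies (iii), since the listed minors are specified by their one-demand restrictions. Every block is met by a demand, because every element lies in a route. By Theorem 4.1, the binary network is decomposable and regular. This gives (iv), and Lemma 6.1 gives (i), (v) and the size bound.

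Assume (iv). We may take $M$ to be regular. This excludes the three one-demand networks and the tailed triangle. The path matrix of any tree network minor has a TU signing. It has no odd cycle submatrix, since that would give an odd wheel. By Camion's theorem it is TU, so (iii) holds.

Finally, assume (v), and add $\frac1k$-integral bounds on $\mathbf x$ to a unimodular lift. Every nonempty face of the resulting polyhedron contains a $\frac1k$-integral point. Every vertex of its projection is the image of such a face. So (ii) holds. ∎

**Proof of Theorem 1.3.** First delete the elements in no route. These are the demands not spanned by $E$, the loops in $E$, and the elements of blocks met by no demand.

A cocircuit through two elements of a connected binary matroid can be found in polynomial time. So the proof of Lemma 3.2 finds, in polynomial time, either a triangle or a full cut in every block.

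If it finds a triangle, compute the pieces, colors and adjacencies of Lemma 3.3. Reject if the claim in that proof fails. Otherwise construct the split, and run the procedure on its three parts.

If it finds full cuts, try to construct $U$ and $D$ as in Lemma 4.2. Regularity and total unimodularity can be tested, and TU signings found, in polynomial time [19, 16]. Reject if some $B+f$ is not regular, or if $[U\ D]$ is not TU. Also reject if $[U_B\ \ D_f^B-D_g^B]$ is not TU for some block $B$ and demands $f,g$. By (4.2), this last test checks exactly condition (4.1).

By Sections 3 and 4, a network satisfying (iii) is never rejected. If no rejection occurs, we have exhibited the network as decomposable, and Lemmas 5.2 and 6.1 construct the lift. There are at most $|E|$ splits, so the running time is polynomial. ∎

## 7 Applications

### 7.1 Graphs and regular matroids

Chen, Ding and Zang observed that the Mengerian and box-Mengerian properties coincide for several families of ports arising from graphs. The same happens for all multiports of regular matroids.

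**Corollary 7.1** *For a network on a regular matroid, the following are equivalent.*

(a) *The multiport is box-Mengerian.*

(b) *The multiport is Mengerian.*

(c) *The multiport is box $\frac1k$-integral for some $k\ge2$.*

(d) *No minor is a crossed square or an odd wheel.*

**Proof.** Theorem 1.2 gives (d)$\Rightarrow$(a), and (a) implies (b) and (c). Both (b) and (c) pass to minors. The clutter $Q_6$ of a crossed square satisfies neither [18, 10]. In an odd wheel, fixing all demand variables at $1-\frac1k$ gives a vertex whose supply variables equal $\frac1{2k}$. This refutes (c), and the case $k=1$ refutes (b). ∎

For the cycle matroid of a graph with edge set $E\cup F$, the minors in (d) are $K_4$ with $F$ a perfect matching, and the odd wheels with $F$ the rim. Problem (1.1) is then a multiflow problem in which capacity can be bought and sold. Condition (d) holds for series-parallel graphs, the case studied in [7, 8]. It also holds for arbitrary graphs in which all demands share an end.

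For the bond matroid of the same graph, a set $X$ meets all routes if and only if every edge of $F-X$ lies on a cycle of $F\cup(X\cap E)$. A cheapest such set solves the problem of eliminating the bridges of $F$ by buying edges of $E$, with a penalty for each bridge that remains. The corresponding system is box-TDI exactly when contracting edges and deleting edges of $E$ produces neither $K_4$ with $F$ a perfect matching nor an odd wheel with $F$ the set of spokes.

### 7.2 Packing multicuts

A *multicut* is a subset of $E\cup F$ that meets every route.

**Corollary 7.2** *Suppose that a multiport is box-Mengerian. Let $\mathbf x$ be a nonnegative integral vector that gives every route weight at least $k$, where $k$ is a positive integer. Then there are $k$ multicuts that together use each element $e$ at most $\mathbf x(e)$ times. They can be chosen so that at most $|E|+|F|+1$ are distinct. In particular, the blocker of the multiport is Mengerian.*

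**Proof.** Gijswijt and Regts [11] proved that a polyhedron $Q$ with a unimodular lift has the integer Carathéodory property. That is, each integral point of $kQ$ is a sum of $k$ integral points of $Q$, the distinct ones being affinely independent. Apply this to $\mathbf x$, using Theorem 1.2(v), and take the supports of the summands. ∎

The same argument shows that any clutter whose polyhedron has a unimodular lift has a Mengerian blocker. The blocker of the port of $F_7$ is $Q_6$. So that port has no unimodular lift, although it is box-Mengerian by Theorem 1.1.

### 7.3 One unbounded commodity

**Proof of Theorem 1.4.** Since $M$ is connected and spanned by $E$, every block is met by a demand and every element lies in a route. Sufficiency follows from (iv)$\Rightarrow$(iii) in Theorem 1.2, Theorem 4.1 and Lemma 6.1.

Conversely, suppose that (1.2) is box-TDI for all $\boldsymbol\rho$. This property passes to minors. To contract an element, fix its variable at zero. To delete an element other than $\ell$, fix its variable at a large value. To delete $\ell$, set $\boldsymbol\rho(\ell)=0$.

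In particular, every minor avoiding $\ell$ has a box-Mengerian multiport, so it is not one of the networks in (iii). We show that no network in (iii) is a minor using $\ell$. Theorem 4.1 then gives the result.

The matroid $U_{2,4}$ is not binary, and $F_7^*$ is excluded by Theorem 1.1. In a crossed square with demands $f$ and $\ell$, take $\boldsymbol\rho(f)=2$, $\boldsymbol\rho(\ell)=1$ and $\mathbf w=\mathbf 1$. Weight $\frac12$ on each route is a dual solution of value $3$, whereas integral dual solutions have value at most $2$.

In a tailed triangle we may assume that $\ell=f_1$. For this network and for the tree networks, the variable $\mathbf x(\ell)$ was among those fixed in Section 2. Putting $\boldsymbol\rho(\ell)=1-\mathbf x(\ell)$, and $\boldsymbol\rho=1$ elsewhere, reproduces the vertices found there. They are not $\frac1k$-integral, although the right-hand sides and bounds are. This is impossible for a TDI system, by the Edmonds–Giles theorem [16] after scaling by $k$.

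Finally, suppose that there is a one-demand minor on $F_7$ with demand $\ell$. The component of $M|(E+\ell)$ containing $\ell$ is the series connection of the matroids $B+\ell$, over the blocks $B$ that $\ell$ meets. So one of these matroids $B+\ell$ is not regular. By Theorem 3.1(b), it has an $F_7$-minor using $\ell$.

If $\ell$ meets a second block, reduce that block to one element in series with $\ell$. This produces the port $Q_7$, contrary to Theorem 1.1. So $\ell$ meets only $B$.

Since $M$ is connected and $|F|\ge2$, another demand $g$ meets $B$. By Lemma 3.4, $B+g$ is not regular. Theorem 3.1(b) now gives a one-demand minor on $F_7$ or $F_7^*$ that avoids $\ell$, a contradiction. ∎
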